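\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Zp}{\mathbb{Z}_{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A Short Proof of Critical Organization]{A Short Proof of the Critical Organization of $p$-Adic Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Z\'{u}\~{n}iga-Galindo proved that a $p$-adic neural network with a hierarchical kernel of level $l$ has a single state below a critical coupling. Above it, for weak global coupling, he showed that there are exactly $3^{p^{l}}$ states, indexed by sign patterns and graded by instability. We give a short proof of this theorem. One estimate shows that every state is hyperbolic. Hence no state is created, destroyed or changed in type when the global coupling is switched off, and the existence, number and stability of the states can all be read from the uncoupled network. The argument gives a larger, explicit bound on the coupling and applies to arbitrary coupling matrices, so it also proves Z\'{u}\~{n}iga-Galindo's conjecture on general radial kernels. With one further inequality, we find the exact range of the global coupling in which the theorem holds.
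\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A recurrent network with weak connections settles in a single state, whereas strong connections may allow it to hold many. In \cite{Z}, Z\'{u}\~{n}iga-Galindo calls the passage between these regimes \emph{critical organization}, and establishes it for networks whose neurons are the points of the ring $\Zp$ of $p$-adic integers. For hierarchical kernels he lists all the states above the threshold and computes the instability of each. His proof first constructs the states and then studies their stability by a second argument. The aim of this note is to show that the construction can be omitted, because a single estimate at an arbitrary state yields the whole description.

\subsection{The model}
Fix a prime $p$, a kernel $\bW\in L^{2}(\Zp\times\Zp)$, and a Lipschitz function $\phi:\R\to\R$ with $\phi(0)=0$. The \emph{states} of the corresponding $p$-adic deep neural network (DNN), with zero input and zero bias, are the solutions $\bh\in L^{2}(\Zp)$ of
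\begin{equation}
\bh=\T_{\bW}(\phi\circ\bh),\qquad\text{where }\ \T_{\bW}f(x)=\int_{\Zp}\bW(x,y)f(y)\,dy. \label{State}
\end{equation}
Equivalently, they are the equilibria of
\begin{equation}
\partial_{t}\bh=-\bh+\T_{\bW}(\phi\circ\bh). \label{Dynamics}
\end{equation}

\subsection{\label{Section_terminology}Terminology}
A zero of a smooth vector field on $\R^{N}$ is \emph{hyperbolic} if the Jacobian there has no eigenvalue on the imaginary axis. Its \emph{index} is the number of eigenvalues with positive real part, counted with multiplicity. As in \cite{Z}, we use two classical facts about a hyperbolic zero: its index is the dimension of its unstable manifold, and it is asymptotically stable exactly when its index is $0$. A state is \emph{linearly stable} if the spectrum of the linearization of (\ref{Dynamics}) lies in the open left half-plane.

\subsection{Main results}
By the main theorem of \cite{Z} we mean the critical organization theorem for hierarchical kernels \cite[Theorem 8.7]{Z}, together with the sharp transition for radial kernels \cite[Theorem 8.3]{Z} on which its subcritical part rests. We prove both in full, as Theorems \ref{Theorem_hierarchical} and \ref{Theorem_radial}, without using any result of \cite{Z}.

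The key step is Lemma \ref{Lemma_hyperbolic}. The state equation bounds one quantity by a combination of values of $|\tanh|$. An imaginary eigenvalue would bound a second quantity by the same combination of values of $\sech$. Since $\tanh^{2}+\sech^{2}=1$, the two bounds are incompatible when the coupling is smaller than the height $M_{a}$ of the local maximum of $s-a\tanh s$, where $a$ is the local coupling. So there are no bifurcations, and it is enough to inspect the uncoupled network.

This argument needs no self-consistency map, auxiliary constants, symmetrization or Weyl inequality. It also proves more. The bound $M_{a}$ is larger than the one in \cite{Z}, and it is exactly the bound in \cite[Conjecture 10.1]{Z}, which follows (Theorem \ref{Theorem_tree}). Theorem \ref{Theorem_range}, which is not needed for the other results, gives the exact range of validity asked for in \cite[Section 10.8, Problem 1]{Z}.

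\subsection{Organization}
Earlier work is discussed in Section \ref{Section_related}, and notation is fixed in Section \ref{Section_prelim}. Section \ref{Section_main} contains the entire proof of the main theorem. The two extensions are in Section \ref{Section_extensions}, and Section \ref{Section_discussion} lists what remains open.

\section{\label{Section_related}Related work}

\subsection{Weakly coupled bistable units}
Continuation from the uncoupled limit is a known method, and Lemma \ref{Lemma_continuation} is a standard form of it. MacKay and Sepulchre \cite{MS} use the implicit function theorem to continue the steady states of a network of bistable units, uniformly in its size. They estimate the admissible coupling by following each state and integrating a differential inequality for its displacement. Berglund, Fernandez and Gentz \cite[Proposition 2.1]{BFG} show that all $3^{N}$ equilibria of a cubic chain persist with their types. In that model, the degree of the equations excludes further equilibria. Our estimate applies to every state, wherever it lies. Thus we need neither a bound on displacements nor a separate argument to exclude other states.

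\subsection{Multistability of neural networks}
Cheng, Lin and Shih \cite{CLS} obtain $3^{N}$ equilibria of a sigmoidal network under a condition comparing the coupling with the local extrema of the one-neuron equation. They prove that $2^{N}$ of these are stable under an additional condition on derivatives; see \cite[Lemmas 2.10 and 2.11]{ZDO} for a version with $\tanh$. For identical $\tanh$ neurons, Lemmas \ref{Lemma_hyperbolic} and \ref{Lemma_continuation} need only a condition of the first kind, and they give the exact count and all the indices.

\subsection{Classical tools}
Looking at the largest coordinate of a rescaled eigenvector is the usual proof of Gershgorin's theorem \cite[Section 6.1]{HJ}. Differentiating the square of a function plus a weighted square of its derivative is Sonin's device \cite[Section 7.31]{Szego}. We have not found their combination in Lemma \ref{Lemma_hyperbolic} elsewhere. The proof of Theorem \ref{Theorem_radial}(ii) is a standard maximum principle. The other parts of that theorem, and parts (i)--(iii) of Theorem \ref{Theorem_hierarchical}, are direct verifications, essentially as in \cite{Z}.

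\section{\label{Section_prelim}$p$-Adic integers and sign patterns}

\subsection{The spaces $\D^{l}$}
We give $\Zp$ its Haar measure of total mass one. For $l\geq0$, it is the disjoint union of the balls $I+p^{l}\Zp$, where $I$ runs over $G_{l}=\Zp/p^{l}\Zp$, and each ball has measure $p^{-l}$. Let $\D^{l}(\Zp)$ be the space of real functions constant on these balls. We identify it with $\R^{p^{l}}$ through the values $\bh(I)$, on which scalar functions act coordinatewise.

Averaging over the balls defines the orthogonal projection $\bP_{l}$ of $L^{2}(\Zp)$ onto $\D^{l}(\Zp)$. It is the convolution with $p^{l}$ times the indicator function of $p^{l}\Zp$. On $\D^{l}(\Zp)$, the operator $\bP_{j}$ is the identity if $j\geq l$, and for every $j$ it is a symmetric matrix with nonnegative entries and row sums $1$.

\subsection{\label{Section_patterns}Sign patterns}
Let $V=\{-1,0,1\}$. A \emph{sign pattern} is an element $\sigma\in V^{G_{l}}$, and $\supp\sigma$ is the set where $\sigma\neq0$. We write $\sigma\sqsubseteq\sigma'$ if $\sigma'$ agrees with $\sigma$ on $\supp\sigma$. This partial order is graded by $|\supp\sigma|$.

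\section{\label{Section_main}Critical organization of recurrent $p$-adic DNNs}

\subsection{Radial kernels}

\begin{theorem}[{\cite[Theorem 8.3]{Z}}]
\label{Theorem_radial}Let $\bW(x,y)=k(x-y)$, where $k\in L^{2}(\Zp)$ is nonnegative, $k(y)$ depends only on $|y|_{p}$, and $\lambda=\int_{\Zp}k>0$. Let $\phi$ be an odd, bounded $C^{1}$ function, strictly concave on $[0,\infty)$, with $\phi'(0)=1$.
\begin{enumerate}
\item[(i)] The norm of $\T_{\bW}$ on $L^{2}(\Zp)$ is $\lambda$.
\item[(ii)] For $\lambda\leq1$, there is no state other than $0$.
\item[(iii)] For $\lambda>1$, the equation $\alpha=\lambda\phi(\alpha)$ has exactly one positive root $\alpha_{\lambda}$, and the constants $0,\pm\alpha_{\lambda}$ are states.
\item[(iv)] For $\lambda>1$, the linearization $-\Id+\phi'(\alpha)\T_{\bW}$ has its spectrum in $(-\infty,0)$ when $\alpha=\pm\alpha_{\lambda}$. When $\alpha=0$, the constants are eigenfunctions with eigenvalue $\lambda-1>0$.
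\end{enumerate}
\end{theorem}

\begin{proof}
Boundedness and strict concavity imply that, on $(0,\infty)$, the ratio $\phi(s)/s$ decreases strictly from $1$ to $0$, and $0\leq\phi'(s)<\phi(s)/s$.

(i) Young's inequality gives $\Vert k\ast f\Vert_{2}\leq\lambda\Vert f\Vert_{2}$, and $k\ast1=\lambda$.

(ii) A state is bounded because $\phi$ is. By (\ref{State}), $r=\Vert\bh\Vert_{\infty}$ satisfies $r\leq\lambda\phi(r)$. If $r>0$, this forces $\lambda>1$.

(iii) A constant $\alpha\neq0$ is a state exactly when $\phi(\alpha)/\alpha=1/\lambda$.

(iv) Since $k$ is even, $\phi'(\pm\alpha_{\lambda})\T_{\bW}$ is self-adjoint. Its norm is $\lambda\phi'(\alpha_{\lambda})<\lambda\phi(\alpha_{\lambda})/\alpha_{\lambda}=1$. The assertion at $0$ is the identity $k\ast1=\lambda$.
\end{proof}

\subsection{Absence of bifurcations}
From now on $\phi=\tanh$, and $\psi_{a}(s)=s-a\tanh s$. For $a>1$, define $s_{a}>0$ and $M_{a}>0$ by
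\[
\cosh^{2}s_{a}=a,\qquad M_{a}=\psi_{a}(-s_{a})=\sqrt{a(a-1)}-s_{a}.
\]
The derivative $\psi_{a}'$ is negative on $J_{0}=(-s_{a},s_{a})$, and positive on $J_{-1}=(-\infty,-s_{a})$ and $J_{1}=(s_{a},\infty)$. For $|c|<M_{a}$, we denote by $\psi_{a,j}^{-1}(c)$ the unique root of $\psi_{a}(s)=c$ in $J_{j}$. For $c=0$ these roots are $0,\pm\alpha_{a}$. We say that $\bh\in\R^{p^{l}}$ has \emph{pattern} $\sigma$ if $\bh(I)\in J_{\sigma(I)}$ for all $I$.

For $a>1$ and any real matrix $B=[B_{I,K}]_{I,K\in G_{l}}$, set
\[
F_{B}(\bh)=-\psi_{a}(\bh)+B\tanh\bh,\qquad\Vert B\Vert_{\infty}=\max_{I}\sum_{K}|B_{I,K}|.
\]
We call a zero $\bh$ of $F_{B}$ \emph{regular} if it is hyperbolic and $|\psi_{a}(\bh(I))|<M_{a}$ for all $I$. A regular zero has no coordinate equal to $\pm s_{a}$, so it has a pattern.

\begin{lemma}
\label{Lemma_hyperbolic}If $\Vert B\Vert_{\infty}<M_{a}$, then every zero of $F_{B}$ is regular.
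\end{lemma}

\begin{proof}
At a zero $\bh$ we have, for every $I$,
\begin{equation}
|\psi_{a}(\bh(I))|\leq\sum_{K}|B_{I,K}|\,|\tanh\bh(K)|<M_{a}. \label{Bound_1}
\end{equation}
Suppose that the Jacobian has an eigenvalue $z\in i\R$. Write an eigenvector as $(\eta_{K}\cosh\bh(K))_{K}$, normalized so that $\eta_{I}=1=\max_{K}|\eta_{K}|$ for some $I$. Row $I$ of the eigenvalue equation reads $(z+\psi_{a}'(\bh(I)))\cosh\bh(I)=\sum_{K}B_{I,K}\eta_{K}\sech\bh(K)$. Hence
\begin{equation}
|\psi_{a}'(\bh(I))|\cosh\bh(I)\leq\sum_{K}|B_{I,K}|\sech\bh(K). \label{Bound_2}
\end{equation}
Put $R=\psi_{a}^{2}+(\psi_{a}'\cosh)^{2}$. The vectors $(|\tanh s|,\sech s)$ have length one, so (\ref{Bound_1}), (\ref{Bound_2}) and the triangle inequality in $\R^{2}$ give $R(\bh(I))\leq\Vert B\Vert_{\infty}^{2}<M_{a}^{2}$. But $R$ is even and, since $\psi_{a}'\cosh=\cosh-a\sech$,
\[
R'(s)=2\psi_{a}'(s)\,(s+\sinh s\cosh s).
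\]
Thus $\min R=R(s_{a})=M_{a}^{2}$, a contradiction.
\end{proof}

\begin{lemma}
\label{Lemma_continuation}Suppose that all the zeros of $F_{tB}$, $0\leq t\leq1$, are regular. Then $F_{B}$ has exactly one zero with each pattern $\sigma$, and no others. The index of this zero is $p^{l}-|\supp\sigma|$.
\end{lemma}

\begin{proof}
The set $Z=\{(t,\bh)\in[0,1]\times\R^{p^{l}};\ F_{tB}(\bh)=0\}$ is compact, since $\tanh$ is bounded. By the implicit function theorem, the projection $Z\to[0,1]$ is a local homeomorphism. It is therefore a finite covering, that is, $Z$ is a disjoint union of graphs of continuous paths $t\mapsto\bh_{t}$ defined on all of $[0,1]$. Along a path no coordinate meets $\pm s_{a}$ and no eigenvalue meets $i\R$, so the pattern and the index are constant. At $t=0$ the zeros are the points $\alpha_{a}\sigma$. The Jacobian there is diagonal, and its entry $-\psi_{a}'(\alpha_{a}\sigma(I))$ is positive exactly when $\sigma(I)=0$.
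\end{proof}

\subsection{Hierarchical kernels}
For $a,b\in\R$ and $l\geq0$, the \emph{hierarchical kernel} with local coupling $a$ and global coupling $b$ is the radial kernel with
\begin{equation}
\T_{\bW}=a\bP_{l}+b\bP_{0}. \label{Hierarchical}
\end{equation}
For $\bh\in\D^{l}(\Zp)$ we write $m(\bh)=p^{-l}\sum_{K\in G_{l}}\tanh\bh(K)$.

\begin{theorem}[{\cite[Theorem 8.7]{Z}, with $b_{0}(a)=M_{a}$}]
\label{Theorem_hierarchical}Let $\phi=\tanh$ and let $\T_{\bW}$ be given by (\ref{Hierarchical}).
\begin{enumerate}
\item[(i)] The states are the functions $\bh\in\D^{l}(\Zp)$ with $\psi_{a}(\bh(I))=b\,m(\bh)$ for all $I\in G_{l}$.
\item[(ii)] For $a,b\geq0$ with $a+b\leq1$, there is no state other than $0$.
\item[(iii)] For $a>1$ and $b=0$, the states are the $3^{p^{l}}$ functions $\alpha_{a}\sigma$, $\sigma\in V^{G_{l}}$.
\end{enumerate}
Moreover, if $a>1$ and $|b|<M_{a}$, the following hold for every $l$.
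\begin{enumerate}
\item[(iv)] There are exactly $3^{p^{l}}$ states, namely
\[
\bh_{\sigma}^{b}(I)=\psi_{a,\sigma(I)}^{-1}(b\,m_{\sigma}),\qquad\sigma\in V^{G_{l}}.
\]
Here $m_{\sigma}$ is the unique number in $(-1,1)$ for which this formula defines a function with $m(\bh_{\sigma}^{b})=m_{\sigma}$.
\item[(v)] For the dynamics (\ref{Dynamics}) on $\D^{l}(\Zp)$, each $\bh_{\sigma}^{b}$ is hyperbolic, with an unstable manifold of dimension $p^{l}-|\supp\sigma|$. The asymptotically stable states are the $2^{p^{l}}$ states with $\supp\sigma=G_{l}$. The bijection $\sigma\mapsto\bh_{\sigma}^{b}$ carries the grading of $(V^{G_{l}},\sqsubseteq)$ to the number of stable directions.
\end{enumerate}
\end{theorem}

\begin{proof}
The operator $\T_{\bW}$ takes values in $\D^{l}(\Zp)$, and on this space the right-hand side of (\ref{Dynamics}) is $-\psi_{a}(\bh)+b\,m(\bh)$. This gives (i) and (iii). Part (ii) is Theorem \ref{Theorem_radial}(ii) with $\lambda=a+b$, the case $a=b=0$ being trivial.

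For $a>1$, this right-hand side is $F_{B}(\bh)$ with $B_{I,K}=bp^{-l}$, and $\Vert tB\Vert_{\infty}\leq|b|<M_{a}$ for $0\leq t\leq1$. By Lemmas \ref{Lemma_hyperbolic} and \ref{Lemma_continuation}, all the states are regular, there is exactly one state $\bh_{\sigma}^{b}$ with each pattern $\sigma$, and its index is $p^{l}-|\supp\sigma|$. By (i), a number has the property required of $m_{\sigma}$ exactly when it equals $m(\bh)$ for a state $\bh$ with pattern $\sigma$. This proves (iv) and (v).
\end{proof}

\begin{remark}
\label{Remark_comparison}Comparison with \cite{Z}. The bound obtained there is
\[
b_{0}(a)=\sup_{0<c<M_{a}}\min\{c,\kappa(c)\},\qquad\kappa(c)=\min\{|\psi_{a}'(s)|;\ |\psi_{a}(s)|\leq c\}.
\]
It is smaller than $M_{a}$, because $\kappa(c)\to0$ as $c\to M_{a}$. For $a=1.5,2,3$, the values reported in \cite{Z} are $0.19$, $0.44$, $0.82$, while $M_{a}\approx0.208$, $0.533$, $1.303$.

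If only the range $|b|<b_{0}(a)$ is wanted, even the weight $\cosh$ and the function $R$ can be dropped. Take $I$ at a largest coordinate of the eigenvector itself. Then both $|\psi_{a}(\bh(I))|$ and $|\psi_{a}'(\bh(I))|$ are at most $|b|$, which contradicts $|b|<\min\{c,\kappa(c)\}$.
\end{remark}

\section{\label{Section_extensions}General radial kernels and the exact range of the coupling}

\subsection{Tree-indexed states}
Lemmas \ref{Lemma_hyperbolic} and \ref{Lemma_continuation} do not require $B$ to have rank one. The next theorem takes advantage of this. It contains \cite[Conjecture 10.1]{Z}, which predicts at least $3^{p^{l}}$ states and at least $2^{p^{l}}$ linearly stable ones under the same hypotheses.

\begin{theorem}
\label{Theorem_tree}Let $\phi=\tanh$ and $\T_{\bW}=\sum_{j\geq0}c_{j}\bP_{j}$, with $c_{j}\geq0$ and $\sum_{j}c_{j}<\infty$. Set $A_{l}=\sum_{j\geq l}c_{j}$ and $\beta_{l}=\sum_{j<l}c_{j}$. If $A_{l}>1$ and $\beta_{l}<M_{A_{l}}$, then $\D^{l}(\Zp)$ contains exactly $3^{p^{l}}$ states. Exactly $2^{p^{l}}$ of them are linearly stable, both in $\D^{l}(\Zp)$ and in $L^{2}(\Zp)$.
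\end{theorem}

\begin{proof}
On $\D^{l}(\Zp)$, the right-hand side of (\ref{Dynamics}) is $F_{B}$ with $a=A_{l}$ and $B=\sum_{j<l}c_{j}\bP_{j}$. Since $\Vert B\Vert_{\infty}=\beta_{l}$, Lemmas \ref{Lemma_hyperbolic} and \ref{Lemma_continuation} give the assertions concerning $\D^{l}(\Zp)$.

It remains to show that a state $\bh$ of index $0$ is linearly stable in $L^{2}(\Zp)$. The linearization is $-\Id+\T_{\bW}\boldsymbol{D}$, where $\boldsymbol{D}$ is multiplication by $\sech^{2}\bh$. Both $\T_{\bW}$ and $\boldsymbol{D}$ are self-adjoint and preserve $\D^{l}(\Zp)$, so they preserve its orthogonal complement. On the complement $\bP_{j}=0$ for $j\leq l$, so $\T_{\bW}$ has norm at most $a$ there. Also $\Vert\boldsymbol{D}\Vert<1/a$, because $|\bh(I)|>s_{a}$ for all $I$. Thus the spectrum on the complement lies in the disc $|z+1|<1$.
\end{proof}

\subsection{The exact range of the global coupling}
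Fix $a>1$, and let $r_{a}>s_{a}$ be the root of $\psi_{a}(r_{a})=M_{a}$. In this subsection we write $M=M_{a}$, $\tau=\tanh s_{a}$, $\rho=\tanh r_{a}$, and
\[
g(v)=\artanh v-av,\qquad Q(v)=vg(v)+\frac{M^{2}-g(v)^{2}}{g'(v)}.
\]
Thus $g(\tanh s)=\psi_{a}(s)$. The ratio $g(v)/v$ is strictly increasing on $(0,1)$, and it equals $-M/\tau$ at $\tau$ and $M/\rho$ at $\rho$.

\begin{lemma}
\label{Lemma_Q}If $|v|<\rho$ and $|v|\neq\tau$, then $-M\tau\leq Q(v)\leq M\rho$.
\end{lemma}

\begin{proof}
Since $Q$ is even, we may work on $[0,\rho)$. There $g$ is convex, $|g|\leq M$, $g(\tau)=-M$, and $g'(v)=a(v^{2}-\tau^{2})/(1-v^{2})$.

For $v<\tau$, both terms of $Q$ are nonpositive. For $v>\tau$, convexity gives $M+g\leq(v-\tau)g'\leq vg'$, so $Q\leq vg+v(M-g)=Mv$. This proves the upper bound.

For the lower bound, write $Q+M\tau=H/g'$, where $H=M^{2}-g^{2}+(vg+M\tau)g'$. Since $H(\tau)=0$ and $g'$ has the sign of $v-\tau$, it suffices to show that $H'\geq0$. Let
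\[
C(v)=(1-v^{2})(vg'-g)=v-(1-v^{2})\artanh v,
\]
so that $M=aC(\tau)$. Using $g\geq-M$ and $g''=2v/(1-v^{2})^{2}$, we get
\[
H'=g'\,(vg'-g)+(vg+M\tau)g''\geq\frac{a(v-\tau)}{(1-v^{2})^{2}}\bigl[(v+\tau)C(v)-2vC(\tau)\bigr].
\]
Now $C(0)=0$, and $C'(v)=2v\artanh v$ is positive and increasing for $v>0$. Hence $(v+\tau)C(v)/v$ is increasing. It equals $2C(\tau)$ at $v=\tau$, so for $v>0$ the bracket has the sign of $v-\tau$. Therefore $H'\geq0$.
\end{proof}

\begin{theorem}
\label{Theorem_range}Let $a>1$ and $l\geq0$. Statements (iv) and (v) of Theorem \ref{Theorem_hierarchical} hold if and only if
\begin{equation}
-\frac{M_{a}}{\tanh s_{a}}<b<\frac{M_{a}}{\tanh r_{a}}. \label{Range}
\end{equation}
\end{theorem}

\begin{proof}
If (iv) holds, the state with $\sigma\equiv1$ is a constant $s\in(s_{a},r_{a})$. Then $b=g(v)/v$ with $v=\tanh s\in(\tau,\rho)$, which gives (\ref{Range}).

Conversely, the interval (\ref{Range}) contains $0$. By Lemma \ref{Lemma_continuation} and the proof of Theorem \ref{Theorem_hierarchical}, it suffices to show that every state $\bh$ is regular for each $b\neq0$ in this interval. Put $\bv=\tanh\bh$, and let $\langle\cdot\rangle$ denote the mean over $G_{l}$. The state equation says that $g(\bv(I))=c$ for all $I$, where $c=b\langle\bv\rangle$. Replacing $\bh$ by $-\bh$ if necessary, we assume $c\geq0$.

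Suppose that $c\geq M$. Then every $\bv(I)$ equals $-\tau$ or is at least $\rho$. If $b<0$, this gives $c\leq|b|\tau<M$. If $b>0$, then $v=\max_{I}\bv(I)$ is positive, hence at least $\rho$, and $b\geq c/v=g(v)/v\geq M/\rho$. Both cases are impossible. Thus $c<M$, and consequently $|\bv(I)|<\rho$ and $|\bv(I)|\neq\tau$ for all $I$.

The Jacobian is $-\Id$ plus the product of a symmetric matrix and a positive diagonal matrix, so its eigenvalues are real. If it is singular, then, passing to the coordinates $\bv$, there is $\xi\neq0$ with $g'(\bv(I))\xi(I)=b\langle\xi\rangle$ for all $I$. Since $g'(\bv(I))\neq0$, we have $\langle\xi\rangle\neq0$ and $b\langle1/g'(\bv)\rangle=1$. Therefore
\[
b\langle Q(\bv)\rangle=c^{2}+(M^{2}-c^{2})=M^{2}.
\]
On the other hand, Lemma \ref{Lemma_Q} and (\ref{Range}) give $b\langle Q(\bv)\rangle<M^{2}$. Hence $\bh$ is hyperbolic.
\end{proof}

\begin{remark}
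\label{Remark_numerics}For $a=1.5,2,3$, the intervals (\ref{Range}) are approximately
\[
(-0.359,\,0.226),\qquad(-0.754,\,0.540),\qquad(-1.596,\,1.304).
\]
The experiments in \cite[Section 9.1]{Z}, with $16$ neurons and a grid of step $0.025$, test only the numbers of states and of stable states. Their lower endpoints $-0.35$, $-0.75$, $-1.575$ agree with ours to within the grid. Their upper endpoints $0.25$, $0.60$, $1.45$ are somewhat larger.

Beyond $M/\rho$, however, the indexing by patterns cannot hold for all $l$. Indeed, let $l\geq1$ and $b>M/\rho$, and suppose that some state has the pattern equal to $0$ at one leaf and to $1$ elsewhere. Then $|c|<M$, so $\bv$ takes a common value $v\in(\tau,\rho)$ at all the other leaves, and $Mv/\rho\geq g(v)\geq b(v-2p^{-l})$. This gives $(b-M/\rho)\tau\leq2bp^{-l}$, which fails for large $l$.
\end{remark}

\section{\label{Section_discussion}Discussion and open problems}
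In the proof of Theorem \ref{Theorem_hierarchical}, the tree is used only to make $\D^{l}(\Zp)$ invariant and to turn the coupling inside a ball into a self-coupling. After that, the coupling between the balls matters only through its absolute row sums, and it may be signed or asymmetric. We do not settle the following questions.
\begin{enumerate}
\item The weight in Lemma \ref{Lemma_hyperbolic} is adapted to $\tanh$. For which other sigmoids $\phi$, with $\sup|\phi|=1$, is the height of the local maximum of $s-a\phi(s)$ an admissible bound on the coupling?
\item Theorem \ref{Theorem_tree} counts the states in $\D^{l}(\Zp)$. As noted in \cite{Z}, describing the states outside this space is a separate problem.
\item For fixed $l$, how far beyond (\ref{Range}) do the two counts $3^{p^{l}}$ and $2^{p^{l}}$ alone persist?
\end{enumerate}

\end{document}
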